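# Diminishing Returns from Distances Alone: A Submodular Diversity Measure for All Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mironov and Prokhorenkova (2025) require a diversity measure to satisfy monotonicity, uniqueness, and continuity. They set submodular functions aside because these are not defined through pairwise distances. We ask whether the two approaches are compatible. We first observe that submodularity is impossible without the triangle inequality, and that even on metric spaces no measure satisfying the axioms is a coverage function. Nevertheless, we construct a measure that satisfies the axioms and is submodular on every finite metric space. It is homogeneous in the distances and has a deterministic fully polynomial approximation scheme. We also find the price of submodularity: a measure of degree $a$ that grows as $n^\beta$ on $n$ equidistant objects exists if $a\le c\,\beta(1-\beta)$, where $c>0$ is an absolute constant, and does not exist if $a>3.3\,\beta(1-\beta)$.

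## 1 Introduction

Selecting a diverse subset of images, molecules, or recommendations requires an objective, and two kinds are in common use. Objectives of the first kind need only pairwise distances, so they apply to objects of any nature. Those of the second kind are submodular: an object adds less to a larger collection. This property gives greedy selection its guarantees (Nemhauser et al., 1978). However, it usually comes from extra structure, such as features or an ambient space to be covered.

Mironov and Prokhorenkova (2025) propose three axioms for objectives of the first kind. They motivate diversity as coverage, but exclude submodular functions from their study since these use more than distances. This suggests a question: *can diminishing returns be obtained from distances alone, without giving up the axioms?* For Euclidean data, the measure of Ban et al. (2026) achieves this by integrating over the ambient space. To our knowledge, the question has not been considered for general metrics, where no such volume is available.

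First, we show that the volume approach cannot be extended to general metrics. Then, we answer the question positively by a different construction. It optimizes weights on the objects at all scales at once and forces these weights to vary slowly with the scale. Finally, we show that the construction attains, up to a constant factor, the best possible trade-off between sensitivity to distances and sensitivity to the number of objects.

## 2 Axioms for Diversity

A *collection* $X$ consists of $n\ge1$ objects with symmetric distances $d_{ij}\ge0$, where $d_{ii}=0$. Objects at distance zero are *duplicates* and have equal distances to all other objects. A collection is *metric* if the triangle inequality holds.

Submodularity compares collections of different sizes. Thus, by a *diversity measure* we mean a permutation-invariant real function $f$ of the distance matrix that is defined for all $n$ and does not change when a duplicate is added. The axioms of Mironov and Prokhorenkova (2025) are as follows; Dowden (2011) proposed closely related ones.

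**Axiom 1 (Monotonicity).** If some distances increase and none decrease, then $f$ strictly increases.

**Axiom 2 (Uniqueness).** Replacing a duplicate by an object different from all the others strictly increases $f$.

**Axiom 3 (Continuity).** For each $n$, $f$ is continuous in the distances.

In our setting, Axiom 2 says that adding a new object strictly increases $f$. We study two further properties.

**Submodularity.** For any subcollections $S,S'$ with $S\cap S'\neq\emptyset$,
$$f(S\cup S')+f(S\cap S')\le f(S)+f(S').$$

**Homogeneity of degree $a>0$.** Multiplying all distances by $\lambda>0$ multiplies $f$ by $\lambda^a$.

Homogeneity makes comparisons independent of the unit of length. It forces a single object to have diversity zero. This is why submodularity is imposed only on intersecting sets, as in Bryant and Tupper (2026).

Let $E_n$ be the diversity of $n$ objects at mutual distance $1$. We say that $f$ has *growth exponent* $\beta$ if $\log E_n/\log n\to\beta$.

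## 3 Drawbacks of Known Approaches

**Measures satisfying the axioms.** For a measure vanishing on single objects, submodularity says that a triple is worth at most the sum of any two of its pairs. Both measures of Mironov and Prokhorenkova (2025) violate this. On an equilateral triangle with side $2$, MultiDimVolume equals $10$, while each pair gets $2$. With side $1$, IntegralMaxClique equals $3$, while each pair gets $1$.

**Submodular measures.** Known examples need a special geometry. Phylogenetic diversity (Faith, 1992) is defined on trees. Devriendt (2025) proves submodularity of two functions derived from magnitude, for strongly positive definite or sufficiently dilated spaces. The closest work is Geometric Kernel Diversity (GKD) of Ban et al. (2026). It is the volume of a union of solids attached to points of $\mathbb R^d$.

| Measure | Domain | Axioms 1–3 | Homogeneous | Submodular | Evaluation |
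|---|---|---|---|---|---|
| MultiDimVolume | all distances | ✓ | ✗ | ✗ | NP-hard |
| IntegralMaxClique | all distances | ✓ | ✓ | ✗ | NP-hard |
| GKD | Euclidean | ✓ | ✗ | ✓ | randomized approximation; exact for $d\le3$ |
| InertialClique (Section 4) | all metrics | ✓ | ✓ | ✓ | deterministic approximation |

The next proposition shows what cannot be hoped for. We call $f$ a *coverage function* on $X$ if there are sets $C_i$ in a finite measure space such that $f(S)-\mu(\bigcup_{i\in S}C_i)$ is the same for all nonempty $S\subseteq X$.

**Proposition 3.1.** *Suppose $f$ satisfies Axioms 1–3. Then (i) $f$ cannot be submodular on all collections, and (ii) $f$ cannot be a coverage function on all metric collections.*

We prove this in Appendix A. Thus, the triangle inequality cannot simply be dropped, and submodularity has to come from something other than the volume of a union.

## 4 A Submodular Measure with All Desirable Properties

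**InertialClique.** Fix $0<\alpha\le1/20$ and $0<\varepsilon\le1/24$. For $t\in\mathbb R$, define the similarity matrix $A(t)$ at scale $e^{t/\varepsilon}$ by
$$u_{ij}(t)=d_{ij}e^{-t/\varepsilon},\qquad A_{ij}(t)=\frac1{1+u_{ij}(t)}.$$
A *path* is a locally Lipschitz function $z(t)\in[0,\infty)^n$ with $|z_i'|\le z_i$ almost everywhere. For a path on $\mathbb R$, put
$$\ell(t)=\sum_i\sqrt{z_i^2-(z_i')^2}-\tfrac12\,z^\top A(t)z-\tfrac12,\qquad J(z)=\int_{-\infty}^{\infty}e^{\alpha t}\ell(t)\,dt .$$
We define
$$\mathrm{InertialClique}(X):=\sup_z J(z).$$

To see the intuition, ignore the derivatives. Then, at each scale, we maximize $2\sum_iz_i-z^\top Az$. For a 0/1 similarity matrix, this maximum is the size of the largest set of pairwise dissimilar objects (Motzkin and Straus, 1965). For general similarities, it is the maximum diversity of Leinster and Meckes (2016). We would thus get a relative of IntegralMaxClique, in which one new object can make the optimal clique jump. The derivative term gives the weights inertia and rules out such jumps.

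**Theorem 4.1.** *InertialClique satisfies Axioms 1–3 on all collections and is homogeneous of degree $\alpha\varepsilon$. It has $E_n=\Theta(n^\beta)$ with $\beta=\frac{2-2\alpha}{2-\alpha}$. Moreover, there are absolute constants $\alpha_0,\varepsilon_0>0$ such that for fixed $\alpha\le\alpha_0$ and $\varepsilon\le\varepsilon_0$:*

1. *it is submodular on every metric collection;*
2. *on metric collections, it can be computed deterministically within a factor $1\pm\delta$ using $\mathrm{poly}(n,1/\delta)$ arithmetic operations and evaluations of elementary functions.*

Appendix B proves the axioms, homogeneity, and the growth rate. Appendix C proves submodularity, and Appendix D gives the algorithm.

Let us outline the argument for submodularity. We prescribe the weights at a very small scale and show that all second derivatives of the optimal value with respect to them are nonpositive. Up to sign and a boundary term, such a derivative is an integral of $(\psi^i)^\top A\psi^j$. Here $\psi^i$ describes extra weight at object $i$ together with the reaction of the other objects. The vectors $\psi^i$ have entries of both signs, and $A$ need not be positive semidefinite. The main step is to prove that $\psi^i$, viewed at the current scale, still acts as a positive mass at $i$, with constants that do not depend on $n$.

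## 5 Discussion

The degree $a$ describes how strongly a measure responds to distances, and $\beta$ describes how strongly it responds to new objects. Submodularity ties them together.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds for submodular measures on metric collections satisfying Axioms 1–3.*

1. *If $0<\beta<1$ and $0<a\le c\,\beta(1-\beta)$, then some such measure is homogeneous of degree $a$ and has growth exponent $\beta$.*
2. *Every such measure of degree $a$ and growth exponent $\beta$ satisfies $a\le3.3\,\beta(1-\beta)$.*

We prove this in Appendix E. The point of the first part is that $a$ does not depend on the number of objects. In contrast, the proof of Proposition 3.1 shows that a measure which is a coverage function on all $n$-point metrics has degree $O(1/n)$.

**Optimization.** For each object $x$, the function $S\mapsto f(S\cup\{x\})$ is nondecreasing, submodular, and zero on $\emptyset$. Hence, greedy selection of $k$ objects, started from the best first object, is within a factor $1-1/e$ of the optimum (Nemhauser et al., 1978). Approximate evaluation loses a further $O(k\delta)$.

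**Limitations.** Our constants $\alpha_0$, $\varepsilon_0$, and $c$ are extremely small, and the polynomial in Theorem 4.1 has a very large degree. The results establish what is possible in principle. We do not claim that these parameter values are usable in practice.

## 6 Conclusion

Pairwise distances suffice for diminishing returns on all metric spaces, although they do not suffice for coverage. The resulting measure satisfies the diversity axioms, needs no length scale, and has an optimal degree up to a constant factor. It remains open to find the exact set of attainable pairs $(a,\beta)$ and a construction with moderate constants.

## A Proof of Proposition 3.1

Let $\varphi(d)$ be the diversity of two objects at distance $d$ minus that of one object. It is continuous and strictly increasing, with $\varphi(0)=0$.

(i) Take $d_{12}=d_{23}=\delta$ and $d_{13}=1$. Uniqueness and submodularity give $\varphi(1)\le2\varphi(\delta)$, which fails for small $\delta$.

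(ii) We use the classical negative-type obstruction (Deza and Laurent, 1997). Take two groups of $m$ objects, with distance $2$ within a group and $1$ across groups. For a coverage function, $\|\mathbf 1_{C_i}-\mathbf 1_{C_j}\|_{L^2(\mu)}^2=2\varphi(d_{ij})$. Sum the indicators over each group. The squared distance between the two sums equals $2m^2\varphi(1)-2m(m-1)\varphi(2)$, which is negative for large $m$. ∎

## B Basic Properties of InertialClique

In Appendices B–D, $f$ denotes InertialClique, and $|z|=\sum_iz_i$ for $z\ge0$.

Let $\Delta\ge\max d_{ij}$ and $\mu=\max\{1/n,\,(1+\Delta e^{-t/\varepsilon})^{-1}\}$. Then $z^\top Az\ge\mu|z|^2$, so $\ell\le\frac12(\frac1\mu-1)-\frac\mu2(|z|-\frac1\mu)^2$. Since $(|z|-\frac1\mu)^2\ge\frac12(|z|-1)^2-(\frac1\mu-1)^2$, we get
$$\ell(t)\le\min\{n,\Delta e^{-t/\varepsilon}\}-\frac{(|z|-1)^2}{4n}.\tag{1}$$
Hence $J$ is well defined in $[-\infty,\infty)$ and bounded above, and
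$$J(z)>-\infty\quad\Longrightarrow\quad\int e^{\alpha t}(|z|-1)^2dt<\infty.\tag{2}$$
The constant path $(1,0,\dots,0)$ has $J=0$. So $0\le f<\infty$, and $f=0$ for a single object.

**Lemma B.1.** *Suppose that distance matrices $D^k$ converge to $D$ and that intervals $I_k$ exhaust $\mathbb R$. Let $z^k$ be paths on $I_k$ whose values $J_k=\int_{I_k}e^{\alpha t}\ell\,dt$, computed for $D^k$, are bounded below. Then some path $z$ on $\mathbb R$ has $J(z)\ge\limsup J_k$ for $D$.*

*Proof.* On $[0,1]$ we have $|z^k(t)|\ge|z^k(0)|/e$, so (1) bounds $|z^k(0)|$. Thus, along a subsequence realizing the limit superior, $z^k$ converges locally uniformly to a path $z$, and the derivatives converge weakly in $L^2_{\rm loc}$.

On a bounded interval, the quadratic term converges. The integral of the square roots is concave and continuous on the closed convex set $\{(z,z'):|z_i'|\le z_i\}$ in $L^2$, so it is weakly upper semicontinuous. By (1), the contribution from outside a large interval has a uniformly small upper bound. ∎

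In particular, the supremum defining $f$ is attained.

**Duplicates.** Merging the weights of two duplicates preserves $z^\top Az$. It does not decrease the sum of square roots, which are concave and 1-homogeneous in $(z_i,z_i')$. Conversely, splitting a weight equally preserves $J$. So $f$ ignores duplicates.

**Uniqueness.** Let $z$ be optimal for $X$. Give a new object, indexed by $0$, the weight $\delta e^{-|t-s|/2}$, and put $W=\sum_{j\ge1}A_{0j}z_j$. Then $J$ changes by
$$\delta\int e^{\alpha t-|t-s|/2}\Big(\tfrac{\sqrt3}2-W(t)\Big)dt-O(\delta^2).$$
The positive part of the integral is a constant times $e^{\alpha s}$. The negative part is at most $e^{s/2}\int e^{(\alpha-1/2)t}W\,dt$. The last integral is finite: $W=O(e^{t/\varepsilon-t})$ for $t\le0$, and for $t\ge0$ we use $W\le|z|$ and (2). Taking $s$ very negative and then $\delta$ small, we strictly increase $J$.

**Monotonicity.** A coordinate of a path that vanishes once vanishes identically. By uniqueness, an optimal path for distinct objects is therefore strictly positive. Splitting weights among duplicates gives a strictly positive optimal path for any collection. Increasing distances strictly increases $J$ on this path.

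**Continuity.** Lemma B.1 gives upper semicontinuity. For lower semicontinuity, keep an optimal path fixed. Changing distances by at most $\delta$ changes each $A_{ij}$ by at most $\min\{1,\delta e^{-t/\varepsilon}\}$. By (2) and dominated convergence, the change in $J$ tends to zero with $\delta$.

**Homogeneity.** Multiplying distances by $\lambda$ amounts to shifting $t$ by $\varepsilon\log\lambda$, which multiplies $J$ by $\lambda^{\alpha\varepsilon}$.

**Growth.** Consider $n\ge2$ objects at mutual distance $1$. For the lower bound, put $s=-\frac{\log n}{2-\alpha}$, so that $ne^{\alpha s}=n^2e^{2s}=n^\beta$. Give every object the weight $\max\{1/n,\min\{1,e^{s-t}\}\}$. Then $\ell\ge0$ for $t>s+\log n$, and integrating over the remaining $t$ gives
$$J\ge\frac{(n-n^\alpha)e^{\alpha s}}{2\alpha}-ne^{\alpha s}-\frac{n^2e^{2s}}2\int e^{(\alpha-2)t}\min\{1,e^{t/\varepsilon}\}\,dt\ge n^\beta\Big(\frac{1-n^{\alpha-1}}{2\alpha}-2\Big)\ge n^\beta.$$

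For the upper bound, take any path and let $M=|z(0)|$. For $t\le0$, we have $\ell\le\sum_i(z_i-z_i^2/2)\le\min\{n,Me^{-t}\}$. On $[0,1]$, we have $\ell\le|z|-|z|^2/4\le2-M^2/(8e^2)$. For $t\ge1$, we use (1). Altogether,
$$J\le O(1+n^{1-\alpha}M^\alpha)-M^2/(8e^2)\le O(n^\beta).$$

## C Submodularity of InertialClique

We fix the constants
$$\eta=10^{-22},\quad\alpha_0=\frac\eta8,\quad Y_0=\frac{e^{4/\eta}}{\alpha_0},\quad R_0=200Y_0,\quad\theta=\frac1{15R_0},\quad\varepsilon_0=\frac1{100R_0},$$
and assume $\alpha\le\alpha_0$, $\varepsilon\le\varepsilon_0$. Since $f$ ignores duplicates and increases under inclusion, it suffices to consider distinct objects.

We have $A_{ij}'=A_{ij}(1-A_{ij})/\varepsilon$, and the triangle inequality gives
$$A_{ij}A_{jk}\le A_{ik},\qquad|A_{ik}-A_{jk}|\le u_{ij}A_{ik},\tag{3}$$
$$|A_{ik}-A_{jk}|\le(1-A_{ij})(A_{ik}+A_{jk}),\qquad A_{ik}A_{kj}\le A_{ij}(A_{ik}+A_{kj}).\tag{4}$$
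The last inequality has the form of the 3G inequality from potential theory (Cranston et al., 1988).

### C.1 The Truncated Problem

For $s<T$ and $w\in[0,\infty)^n$, let
$$U_{s,T}(w)=\max_{z:\ z(s)=w}\ \int_s^Te^{\alpha t}\ell\,dt-\tfrac12e^{\alpha T}(|z(T)|-1)^2 .$$
The maximum is attained, as in Lemma B.1. Write $z_i'=v_iz_i$ with controls $v_i\in[-1,1]$. For fixed controls, the objective is a quadratic polynomial in $w$ with uniformly bounded coefficients. So $U_{s,T}$ is continuous.

For $w>0$, apply Pontryagin's maximum principle for a free right endpoint (Pontryagin et al., 1962), writing the costate as $-e^{\alpha t}p$. The optimal control maximizes $\sqrt{1-v_i^2}-p_iv_i$. With
$$h_i=\sqrt{1+p_i^2},\qquad g_i=-p_i/h_i,\qquad W=Az,$$
the state equation, adjoint equation, and transversality condition read
$$z_i'=g_iz_i,\qquad p_i'=h_i-\alpha p_i-W_i,\qquad p_i(T)=|z(T)|-1.\tag{5}$$
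We call a solution of (5) with $z>0$ an *extremal*. Each $z(T)>0$ determines an extremal on all of $[s,T]$, since $|g_i|\le1$ and $h_i$ grows linearly in $p_i$.

**Lemma C.1.** *Along every extremal, for all $i,j$:*

1. *$W_i\le1+3p_i^+$, where $p^+=\max\{p,0\}$;*
2. *$|g_i-g_j|\le3(1-A_{ij})$ and $h_j\le h_i/A_{ij}$;*
3. *$\sum_jA_{ij}z_j/h_j\le100$ and $\sum_jA_{ij}^{1/2}z_j\le100h_i$.*

*Proof.* Put $N_i=1+p_i^+\le\sqrt2h_i$. By (5), $N_i'\le N_i$, and $W_i(T)\le|z(T)|\le N_i(T)$.

Suppose that $W_i\le4N_i$ on $[t_1,T]$ for all $i$. We prove the first two claims on this interval. The first claim improves the assumption to $W_i\le3N_i$, so by continuity both claims then extend to $[s,T]$.

By (3), $|W_i-W_j|\le u_{ij}W_i$. Since $p_i(T)=p_j(T)$, Gronwall's inequality gives
$$|p_i-p_j|(t)\le\int_0^{T-t}e^{2\tau}\cdot u_{ij}(t)e^{-\tau/\varepsilon}\cdot4e^\tau N_i(t)\,d\tau\le\tfrac12u_{ij}(t)h_i(t).$$
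Hence $h_j\le(1+u_{ij})h_i$ and $|g_i-g_j|\le2|p_i-p_j|/h_i\le u_{ij}$. As $|g_i-g_j|\le2$ and $\min\{u,2\}\le3u/(1+u)$, the second claim follows.

The second claim implies $(A_{ij}z_j)'\ge g_iA_{ij}z_j$, so $W_i'\ge g_iW_i$. Consider the times when $F=W_i-1-3p_i^+$ is positive.

- If $p_i<0$, then $F'\ge g_iW_i\ge0$.
- If $p_i>0$, then $F'\ge(3-p_i/h_i)(1+3p_i)-3(1+p_i)\ge2p_i$.
- If $p_i=0$, then $p_i'<0$, so such times are isolated.

Thus, once positive, $F$ stays positive. Since $F(T)\le0$, the first claim follows.

For the third claim, let $S$ be a set of objects within which $u(t)\le K$, where $K\ge1$. Take $j\in S$ and $\tau=\varepsilon\log K$. If $t+\tau\le T$, then $A(t+\tau)\ge1/2$ within $S$, and
$$\tfrac12e^{-\tau}\sum_{k\in S}z_k(t)\le W_j(t+\tau)\le3e^\tau N_j(t).$$
If $t+\tau>T$, the inequality between the outer terms follows from $|z(T)|\le N_j(T)$. In both cases, $\sum_{k\in S}z_k\le9K^{1/4}\min_{j\in S}h_j$.

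Apply this to $S=\{i\}\cup\{j:2^r\le1+u_{ij}<2^{r+1}\}$ with $K=2^{r+2}$, for $r=0,1,\dots$ Both bounds follow, because $\sum_r2^{-r/2}\cdot9\cdot2^{(r+2)/4}<100$. ∎

### C.2 Perturbations Stay Localized

We linearize (5) by the classical Riccati sweep (Bryson and Ho, 1969). Fix an extremal, and put $G=\mathrm{diag}(g_i)$ and $B=\mathrm{diag}(b_i)$ with $b_i=z_i/h_i^3$. Consider the equations
$$L'=B+\alpha L+GL+LG-LAL,\qquad\psi'=(G-LA)\psi.\tag{6}$$
Write $m(\psi)=\sum_k\psi_k$ and $\kappa_i=m(Le_i)$, where $e_i$ is the $i$-th basis vector. Let $\psi^i$ be the solution with $\psi^i(s)=e_i$.

**Lemma C.2.** *The symmetric solution $L$ with $L(s)=0$ exists on $[s,T]$. On this interval,*
$$\kappa_i\ge0,\qquad m(\psi^i)\ge0,\qquad(\psi^i)^\top A\psi^j\ge0,\qquad\|\psi^i(t)\|_1\le e^{3R_0(t-s)}.$$

*Proof.* We first take $L(s)=\delta I$ with a small $\delta>0$. Put
$$R=A\kappa,\qquad\omega_{ij}=\frac{A_{ij}}{\sqrt{1-A_{ij}}}=\big(u_{ij}(1+u_{ij})\big)^{-1/2}\quad(i\ne j).$$
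Call a vector $\psi$ *centered at $i$* if $m(\psi)>0$ and $|\psi_j|\le\theta\,m(\psi)\kappa_j\omega_{ij}$ for all $j\neq i$. Consider the maximal interval starting at $s$ on which $L$ exists and
$$R_i\le R_0\ \text{ and }\ Le_i\text{ is centered at }i,\quad\text{for all }i.\tag{$*$}$$
We show that both conditions hold with room to spare on this interval.

**Step 1: centered vectors act as point masses.** If $\psi$ is centered at $i$ and $\phi$ is centered at $j$, then
$$\tfrac12A_{ij}\le\frac{\psi^\top A\phi}{m(\psi)m(\phi)}\le\tfrac32A_{ij}.\tag{7}$$
Indeed, normalize both masses to $1$ and write $\psi=e_i+\sum_{k\ne i}\psi_k(e_k-e_i)$, and similarly for $\phi$. By (4), $\sum_kA_{ik}\kappa_kA_{kj}\le2R_0A_{ij}$ for all $i,j$. In the expansion of $\psi^\top A\phi-A_{ij}$, each of the two linear terms is therefore at most
$$\theta\sum_k\kappa_kA_{ik}(A_{ij}+A_{kj})\le3\theta R_0A_{ij}$$
in absolute value. Applying (4) in each index and taking the geometric mean, we also get
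$$|A_{kl}-A_{il}-A_{kj}+A_{ij}|\le\sqrt{(1-A_{ik})(1-A_{jl})}\,(A_{kl}+A_{il}+A_{kj}+A_{ij}).$$
So the bilinear term is at most $\theta^2(4+2+2+1)R_0^2A_{ij}$ in absolute value. The total relative error is at most $(1+3\theta R_0)^2-1<1/2$, which proves (7).

**Step 2: centered vectors stay centered.** Both $Le_i$ and $\psi^i$ solve an equation
$$\psi'=(G-LA)\psi+\nu\psi+be_i,$$
with $(\nu,b)=(g_i+\alpha,b_i)$ and $(0,0)$, respectively. Suppose $\psi$ is centered at $i$, with mass $m$. By (7) and the symmetry of $L$,
$$\tfrac12m\kappa_jA_{ij}\le(LA\psi)_j\le\tfrac32m\kappa_jA_{ij}.\tag{8}$$
By Lemma C.1, $|m(G\psi)-g_im|\le3\theta mR_i\le mR_i/5$. Hence $m'=b+(g_i+\nu-\gamma R_i)m$ for some $\gamma(t)\in[\frac14,2]$. In particular,
$$\kappa_i'=b_i+(2g_i+\alpha-\gamma_iR_i)\kappa_i,\qquad\gamma_i\in[\tfrac14,2].\tag{9}$$
So the masses decay at most exponentially and stay positive.

For $j\ne i$, let $\rho=\psi_j/(m\kappa_j\omega_{ij})$. Then
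$$\rho'=-\frac{(LA\psi)_j}{m\kappa_j\omega_{ij}}+\Big(g_j+\nu-\frac{m'}m-\frac{\kappa_j'}{\kappa_j}-\frac{\omega_{ij}'}{\omega_{ij}}\Big)\rho .$$
The first term has absolute value at most $3/2$. Since $\omega_{ij}'/\omega_{ij}\ge\frac1{2\varepsilon}$, the bracket is at most $4+4R_0-\frac1{2\varepsilon}\le-\frac1{4\varepsilon}$. As $\rho(s)=0$, we get $|\rho|\le6\varepsilon<\theta$. Thus $Le_i$ and $\psi^i$ remain centered, with room to spare, as long as $(*)$ holds.

**Step 3: a lower bound on $R_i'$.** Let $\sigma_i=\sum_jA_{ij}b_j$. By (9),
$$R_i'\ge\sigma_i+\sum_jA_{ij}\kappa_j\Big(\frac{1-A_{ij}}\varepsilon-2-2R_j\Big)\ge\sigma_i-2R_i-4R_i^2 .$$
For the second inequality, if $A_{ij}\ge\frac12$, then $R_j\le2R_i$ by (3). Otherwise, $(1-A_{ij})/\varepsilon\ge2R_0$.

Put $q_i=W_i/h_i\le4$. Hölder's inequality gives $W_i^7\le(\sum_jA_{ij}^4z_j)(\sum_jA_{ij}^{1/2}z_j)^6$. So, by Lemma C.1,
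$$\sigma_i\ge h_i^{-3}\sum_jA_{ij}^4z_j\ge10^{-12}q_i^7h_i^{-2}.$$
We now fix $i$ and drop it from the notation. For $\Gamma=\frac R{32(1+R)}$, we obtain
$$\gamma R+\Gamma'\ge\frac R8+\frac\sigma{32(1+R)^2}\ge\frac{\min\{\sigma,1\}}{128}\ge10^{-15}q^7h^{-2}.\tag{10}$$

**Step 4: $R$ stays below $R_0/2$.** Let $Y=\kappa h/z$, so that $Y(s)\le1$ for small $\delta$. By (5) and (9),
$$(\log Y)'=h^{-2}\big(Y^{-1}+\alpha-Wp\big)-\gamma R .$$
Define $\Lambda=\log Y-\Gamma-\chi\arctan p$, where $\chi=\eta$ for $p\ge0$ and $\chi=1/\eta$ for $p<0$. This function is locally Lipschitz, and $|\Lambda-\log Y|\le2/\eta$. By (10), at almost every time with $Y\ge1/\alpha_0$,
$$h^2\Lambda'\le\frac\eta4-Wp-10^{-15}q^7-\chi\,(h-\alpha p-W).\tag{11}$$
We claim that the right-hand side is nonpositive.

*Case $p\ge0$.* Since $h-\alpha p\ge\frac12$, the right-hand side is at most $-\frac\eta4+W(\eta-p)-10^{-15}q^7$. This is nonpositive if $p\ge\eta$ or $W\le\frac14$. Otherwise, $W\le4$ and $q\ge\frac18$, and we use $4\eta\le10^{-15}8^{-7}$.

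*Case $p<0$.* Here $W\le1$, so $q\le1/h$ and
$$-Wp\le|p|\le h\sqrt{1-q^2}\le h\Big(\eta+\frac{1-q}{2\eta}\Big).$$
Also, $h-\alpha p-W\ge h(1-q)$. Thus the right-hand side of (11) is at most
$$\frac\eta4+h\Big(\eta-\frac{1-q}{2\eta}\Big)-10^{-15}q^7.$$
This is negative if $q\le\frac12$. If $q>\frac12$, then $h<2$, and it is at most $3\eta-10^{-15}2^{-7}<0$.

So $\Lambda$ does not increase while $Y\ge1/\alpha_0$, which gives $Y\le Y_0$. This holds for every index, and Lemma C.1 yields
$$R_i=\sum_jA_{ij}z_jY_j/h_j\le100Y_0=R_0/2 .$$

**Step 5: conclusion.** Under $(*)$, we have $0<\kappa_i\le R_0$, so the entries of $L$ are bounded independently of $\delta$. By Steps 2 and 4, $(*)$ therefore holds on all of $[s,T]$, and each $\psi^i$ is centered at $i$. The sign conditions of the lemma follow from this and (7). By (8), $\|\psi^i\|_1'\le3R_0\|\psi^i\|_1$.

Finally, let $\delta\to0$. The solutions are uniformly bounded, so by Gronwall's inequality they converge to the solution with $L(s)=0$. All four inequalities pass to the limit. ∎

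### C.3 Second Derivatives of the Value

Let $\Theta:\mathbb R^n\to\mathbb R^n$ send $\log z(T)$ to $\log z(s)$ along extremals, with logarithms taken coordinatewise.

**Lemma C.3.** *The map $\Theta$ is a diffeomorphism. For $w>0$, the function $U_{s,T}(w)$ is smooth in $(s,T,w)$, and $\partial^2U/\partial w_i\partial w_j\le0$.*

*Proof.* A first-order variation $(\hat z,\hat p)$ of an extremal satisfies
$$\hat z'=G\hat z-B\hat p,\qquad\hat p'=-(G+\alpha)\hat p-A\hat z,\qquad\hat p(T)=m(\hat z(T))\mathbf 1 .$$
Direct substitution shows that $\psi=\hat z+L\hat p$ solves the second equation in (6), with $\psi(s)=\hat z(s)$. The terminal condition gives
$$\hat p=\frac{m(\psi)}{1+|\kappa|}\mathbf 1,\qquad\hat z=\psi-\frac{m(\psi)}{1+|\kappa|}\kappa\qquad\text{at time }T.\tag{12}$$
So $\hat z(s)=0$ implies $\hat z(T)=0$, that is, $D\Theta$ is invertible. Also, $\|\Theta(\zeta)-\zeta\|_\infty\le T-s$, so $\Theta$ is proper. By Hadamard's theorem, a proper smooth self-map of $\mathbb R^n$ with everywhere invertible derivative is a diffeomorphism (Gordon, 1972).

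Thus, exactly one extremal starts at each $w>0$. It is the optimal path, and it depends smoothly on $(s,T,w)$. With $H=\sum_iz_ih_i-\frac12z^\top Az-\frac12$, the first variation formula gives
$$\nabla_wU=-e^{\alpha s}p(s),\qquad\partial_sU=-e^{\alpha s}H(s),\qquad\partial_TU=e^{\alpha T}\Big(H(T)-\frac\alpha2(|z(T)|-1)^2\Big).\tag{13}$$

Take the variation with $\hat z(s)=e_j$, so that $\psi=\psi^j$. Since $L$ and $A$ are symmetric,
$$\big(e^{\alpha t}(\psi^i)^\top\hat p\big)'=-e^{\alpha t}(\psi^i)^\top A\psi^j .$$
Integrating and using (12) and (13), we get
$$-\frac{\partial^2U}{\partial w_i\partial w_j}=e^{\alpha s}\hat p_i(s)=\int_s^Te^{\alpha t}(\psi^i)^\top A\psi^j\,dt+e^{\alpha T}\frac{m(\psi^i(T))\,m(\psi^j(T))}{1+|\kappa(T)|}.$$
This is nonnegative by Lemma C.2. ∎

Integrating the mixed derivatives and using the continuity of $U$ up to the boundary, we obtain
$$U_{s,T}(\mathbf 1_{S\cup S'})+U_{s,T}(\mathbf 1_{S\cap S'})\le U_{s,T}(\mathbf 1_S)+U_{s,T}(\mathbf 1_{S'}).\tag{14}$$

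### C.4 Removing the Truncation

**Lemma C.4.** *If all distances are at most $1$ and $T\ge1$, then $|U_{-T,T}(\mathbf 1)-f(X)|=O(\alpha^{-1}n^3e^{-\alpha T})$.*

*Proof.* For $n=1$, both terms vanish. Let $n\ge2$ and consider the extremal with $z(-T)=\mathbf 1$.

Initially $W_i>1$, so $p_i>0$ by Lemma C.1. Wherever $p_i<0$, we have $W_i\le1$ and hence $p_i'>0$. Therefore $p_i\ge0$ throughout, so $M=|z|$ is nonincreasing and $1\le M\le n$. Next, $p_i>2n$ would imply $p_i'>0$, while $p_i(T)\le n$. Thus $p_i\le2n$ and $H(-T)=O(n^2)$.

For $t\ge0$, we have $M-ne^{-t}\le W_i\le M$, and Lemma C.1 gives
$$-g_i\ge\frac{p_i}{1+p_i}\ge\frac{(W_i-1)^+}{W_i+2}\ge\frac{M-1-ne^{-t}}{3M}.$$
So $M'\le-\frac13(M-1-ne^{-t})$, and $M(T)-1\le2ne^{-T/3}$. Since $p_i(T)=M(T)-1$, it follows that
$$|H(T)|\le n(M(T)-1)^2+n^2e^{-T}=O(n^3e^{-2T/3}).$$
By (13), $\frac d{dT}U_{-T,T}(\mathbf 1)=O(n^3e^{-\alpha T})$. Hence $U_{-T,T}(\mathbf 1)$ converges at the stated rate, and it remains to identify the limit.

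The terminal term is nonpositive, so the limit is at most $f(X)$ by Lemma B.1. Conversely, take a strictly positive optimal path $z$ on $\mathbb R$. On $[-T,T]$, replace $z_i(t)$ by the median of $e^{-(t+T)}$, $z_i(t)$, and $e^{t+T}$. The result is a path that starts at $\mathbf 1$ and is bounded by $\max\{z_i,1\}$. For large $T$, it agrees with $z$ on $[-T/3,T]$. By (2), the contribution of $t<-T/3$ tends to zero, and so does the terminal term along some sequence $T\to\infty$. Thus the limit is at least $f(X)$. ∎

Zero weights stay zero, so $U_{s,T}(\mathbf 1_S)$ is the truncated value of the subcollection $S$. By homogeneity, we may assume that all distances are at most $1$. For $S\cap S'\ne\emptyset$, Lemma C.4 applies to all four terms of (14) with $s=-T$. Letting $T\to\infty$ proves submodularity. ∎

## D Approximating InertialClique

Remove duplicates and assume $n\ge2$. Rescale the diameter to $1$. Then $f(X)\ge E_2\ge1$, so an additive error $O(\delta)$ suffices. By Lemma C.4, it is enough to approximate $U_{-T,T}(\mathbf 1)$ for some $T=O(\log(n/\delta))$. To do so, we solve $\Theta(\zeta)=0$. Unmarked norms below are maximum norms, and constants may depend on $\alpha$ and $\varepsilon$.

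In the variables $\xi_i=\log z_i$ and $y_i=\operatorname{arsinh}p_i$, system (5) becomes
$$\xi_i'=-\tanh y_i,\qquad y_i'=1-\alpha\tanh y_i-W_i/\cosh y_i .$$
By Lemma C.1, $W_i/\cosh y_i\le4$ along every extremal. So, within distance $1$ of an extremal, the right-hand side and its derivatives up to order two are $O(1)$. The first two derivatives of $y(T)$ with respect to $\xi(T)$ are also $O(1)$. By Gronwall's inequality, $\|D\Theta\|,\|D^2\Theta\|\le e^{O(T)}$. For the same reason, Euler's method computes an extremal to accuracy $\delta'$ in $e^{O(T)}/\delta'$ steps.

By (12) and Lemma C.2, $\|\hat z(T)\|_1\le2e^{6R_0T}\|\hat z(-T)\|_1$. Hence $\|(D\Theta)^{-1}\|\le ne^{O(T)}$ wherever $\|\Theta\|\le2T$. Let $Q=\mathrm{poly}(n,1/\delta)$ bound these three derivative norms and $2T$.

Start at $\zeta=0$, where $\|\Theta\|\le2T$, and repeat the damped Newton step
$$\zeta\leftarrow\zeta-Q^{-4}D\Theta(\zeta)^{-1}\Theta(\zeta).$$
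By Taylor's formula, each step multiplies $\|\Theta\|$ by at most $1-Q^{-4}/2$. Computing $\Theta$ by Euler's method and $D\Theta$ by finite differences, both to accuracy $\delta'/\mathrm{poly}(Q)$, adds at most $Q^{-4}\delta'$ per step. So we reach $\|\Theta\|\le3\delta'$ after $O(Q^4\log(T/\delta'))$ steps.

The corresponding extremal is optimal for $w=e^{\Theta(\zeta)}$, and we compute its value by quadrature. For fixed controls, the objective is quadratic in $w$ with coefficients $e^{O(T)}$. Thus $|U(w)-U(\mathbf 1)|\le n^2e^{O(T)}\delta'$, and it suffices to take $\delta'=1/\mathrm{poly}(n,1/\delta)$. This completes the proof of Theorem 4.1. ∎

## E Proof of Theorem 5.1

**Existence.** Let $c=\alpha_0\varepsilon_0$ and $\beta_0=\frac{2-2\alpha_0}{2-\alpha_0}$.

If $\beta\ge\beta_0$, take InertialClique with $\alpha=\frac{2(1-\beta)}{2-\beta}\in[1-\beta,\alpha_0]$ and $\varepsilon=a/\alpha\le\varepsilon_0$.

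If $\beta<\beta_0$, put $\nu=\beta/\beta_0<1$. Take the $\nu$-th power of InertialClique with $\alpha=\alpha_0$ and $\varepsilon=a/(\nu\alpha_0)\le\varepsilon_0$. Since $x\mapsto x^\nu$ is continuous and strictly increasing, the axioms are preserved. Since it is also concave and InertialClique increases under inclusion, submodularity is preserved too.

**Upper bound.** Consider $2k$ *outer* objects at mutual distance $2$ and $m$ *inner* objects, with all remaining distances equal to $1$. This collection is metric. Denote its diversity by $F(m)$. By submodularity, $F(m)$ is concave in $m\ge0$, and $E_n$ is concave in $n\ge1$.

Homogeneity gives $F(0)=2^aE_{2k}$, and monotonicity gives $F(6k)\ge E_{8k}$. Hence
$$F(2k)\ge\tfrac23\,2^aE_{2k}+\tfrac13E_{8k}.$$
On the other hand, $2k$ inner objects together with any one outer object are equidistant. By submodularity,
$$F(2k)\le E_{2k}+2k(E_{2k+1}-E_{2k})\le3E_{2k}-2E_k .$$
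Combining the two bounds, we get
$$2^{a+1}+\frac{E_{8k}}{E_{2k}}+6\,\frac{E_k}{E_{2k}}\le9 .$$

Average this over $k=2,4,\dots,2^N$ and apply the AM–GM inequality to each ratio. The products telescope, and letting $N\to\infty$ gives
$$2^{a+1}+\Phi(\beta)\le9,\qquad\Phi(\beta)=4^\beta+6\cdot2^{-\beta}.$$
The function $\Phi$ is convex with $\Phi(0)=\Phi(1)=7$, so $a>0$ forces $0<\beta<1$. On $[0,1]$, we have $\Phi''\le19\ln^22$. Therefore
$$2a\ln2\le7-\Phi(\beta)\le\tfrac{19}2\ln^22\cdot\beta(1-\beta),$$
and so $a\le\frac{19}4\ln2\cdot\beta(1-\beta)\le3.3\,\beta(1-\beta)$. ∎
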